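# The Maximal Randomness Cost of Confidentiality in the Quantum Broadcast Channel

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much dummy randomness a sender needs to keep a message confidential over a quantum broadcast channel. Given the messages and the dummy randomness, the codewords are pure states, arbitrarily entangled across channel uses. For all integers $k,D\ge2$ we exhibit a channel of input dimension $d=kD$ and confidential capacity $\log k$ on which reaching capacity takes exactly $\log d-\log k$ random bits per use. No channel of that dimension and capacity needs more. In particular, one confidential bit can cost $\log d-1$ random bits, and on these channels the randomness rate of Salek, Hsieh and Fonollosa at capacity cannot be improved. For $k\le D$ we determine the cost at every rate to within one bit. The lower bounds are exponential strong converses.

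We then classify the trade-offs between private, confidential and dummy rates when there is no common message. Every capacity region obeys five rules, and every closed convex set obeying them is close to the capacity region of an explicit channel. The discrepancy is one bit in the confidential and dummy rates, and $O(\log\log d)$ bits in the private rate and in the logarithm of the input dimension.

## I. Introduction

In the wiretap channel of Wyner [1] and the broadcast channel with confidential messages of Csiszár and Körner [2], the sender hides a message by choosing at random among many codewords. Bloch and Kliewer [3] treated this randomness as a limited resource. Watanabe and Oohama [4] found the classical trade-off between its rate $R_d$ and the rates of three messages: a common message, a private message with no secrecy requirement (rate $R_1$), and a confidential message (rate $R_s$).

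The quantum wiretap channel was analysed by Cai, Winter and Yeung [5] and by Devetak [6]. Salek, Hsieh and Fonollosa [7] carried the problem of Watanabe and Oohama over to quantum channels. In the asymptotic form of their region, the randomness is subject to
$$R_d\ge I(X;C|V),\qquad R_1+R_d\ge I(V;C|U)+I(X;C|V),\tag{1}$$
where $C$ is the eavesdropping receiver and $U,V,X$ are the layers of a superposition code. Their signal states may be mixed. If mixed states are free, however, the dummy message can be absorbed into the codeword, as is done in [8], and no positive lower bound on $R_d$ survives. We therefore charge for all mixedness, by requiring the codeword to be pure once the dummy message is fixed.

Lower bounds in this model do not follow from the classical ones. If a channel measures its input, a superposition simulates any input distribution at no cost. Even if it does not, a pure entangled codeword can look maximally mixed to every single use. Atif, Pradhan and Winter [9] showed that the input rank needed to approximate a prescribed i.i.d. output is governed by coherent information, which can be far below the Holevo information in (1). A wiretap code has still more freedom, since the eavesdropper's state need not be i.i.d. It is thus conceivable that quantum encoders always get by with little randomness.

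The closest earlier obstructions are separations between the confidential capacity and the quantum capacity $Q$. These were discovered by Horodecki, Horodecki, Horodecki and Oppenheim [10] and made asymptotically maximal by Leung, Li, Smith and Smolin [11]; see also Wu and Wang [12]. When the eavesdropper holds the whole environment, they give lower bounds through $R_d\ge R_s-Q$ (Remark 3). This never certifies more than one random bit per confidential bit. The recent strong converses [13], [14] concern rates above the capacity with unlimited randomness.

In this work we show that the cost of a confidential bit is unbounded, and that it can be as large as the input dimension permits. Our channels are variants of those in [11] and [15], with key and shield registers of independent sizes. The expansion of a second moment over the positions where two key strings differ is taken from [11], where it is applied to pure states. We add an interpolation that gives the right dependence on the rank, and a one-shot argument that turns the second moment into a strong converse for every code. Direct sums of these channels then realize, approximately, every trade-off allowed by five general rules.

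Section II collects definitions and the second-moment lemma. Section III describes the task and the results. The general rules are proved in Section IV and the one-shot converse in Section V. Section VI derives the randomness cost and the classification, and Section VII concludes.

## II. Miscellaneous Definitions

Hilbert spaces are finite dimensional, logarithms are binary, $[N]=\{1,\dots,N\}$ and $x^+=\max\{x,0\}$. We write $\|\cdot\|_1$ and $\|\cdot\|_2$ for the trace and Hilbert–Schmidt norms, and $\langle X,Y\rangle=\operatorname{Tr}X^\dagger Y$. The inequality $\|XY\|_1\le\|X\|_2\|Y\|_2$ gives
$$\|XX^\dagger-YY^\dagger\|_1\le\|X-Y\|_2\,(\|X\|_2+\|Y\|_2).\tag{2}$$

The fidelity of positive semidefinite operators is $F(\sigma,\xi)=\|\sqrt\sigma\sqrt\xi\|_1$. It is additive over direct sums. Whenever $TT^\dagger=\xi$,
$$F(\sigma,\xi)=\|\sqrt\sigma\,T\|_1\le\sqrt{\operatorname{Tr}\sigma\operatorname{Tr}\xi}.\tag{3}$$
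We use the Powers–Størmer inequality [16] and its immediate consequence:
$$\|\sqrt\sigma-\sqrt\xi\|_2^2\le\|\sigma-\xi\|_1,\qquad 2F(\sigma,\xi)\ge\operatorname{Tr}\sigma+\operatorname{Tr}\xi-\|\sigma-\xi\|_1.\tag{4}$$

The $D^2$ Weyl operators on $\mathbb C^D$ are the products of powers of the shift and clock matrices. They form a group up to phases, and a uniformly random one satisfies $\mathbb E\,UXU^\dagger=(\operatorname{Tr}X)\mathbb 1/D$.

Fix positive integers $K$ and $k_i,D_i$ for $i\in[n]$. Put
$$\mathcal J=\prod_i[k_i],\qquad J=\mathbb C^{\mathcal J},\qquad E=\bigotimes_i\mathbb C^{D_i}.$$
Let $U_{i,c}$, for $i\in[n]$ and $c\in[k_i]$, be independent uniform Weyl operators on $\mathbb C^{D_i}$. For $j\in\mathcal J$ set $U_j=\bigotimes_iU_{i,j_i}$. For $s\in(0,1]$ define
$$Z_s=K^s\prod_{i=1}^n\Big(1+\frac{k_i^{1/s}-1}{D_i}\Big)^s.\tag{5}$$

**Lemma 1 (Second moment).** Let $H_j$, $j\in\mathcal J$, be fixed operators on $E$ with $0\le H_j\le\mathbb 1$ and $\operatorname{Tr}H_j\le K$. For every $s\in(0,1]$,
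$$\mathbb E\operatorname{Tr}\Big(\sum_jU_jH_jU_j^\dagger\Big)^2\le Z_s\sum_j\operatorname{Tr}H_j.$$

The proof is in the appendix.

## III. Information-Processing Task, Code Definition and Main Results

A channel $\mathcal N^{A\to BC}$ connects Alice to Bob and Charlie, and $d=\dim A$. It may have an inaccessible environment. Alice sends Bob a private message $l$ and a confidential message $m$, which are independent and uniform. Only $m$ has to be hidden from Charlie. There is no feedback and no shared resource.

**Definition 1.** An $(N_1,N_s,K)$ code consists of states $\rho_{lm}$ on $A$ of rank at most $K$, a POVM $\{\Lambda_{lm}\}$ on $B$, and a state $\sigma$ on $C$, where $l\in[N_1]$ and $m\in[N_s]$. Put
$$\rho^C_m=\frac1{N_1}\sum_l\operatorname{Tr}_B\mathcal N(\rho_{lm}),\qquad \xi_m=\frac1{N_1}\sum_l\operatorname{Tr}_B\big[(\Lambda_{lm}\otimes\mathbb 1)\mathcal N(\rho_{lm})\big].$$
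The error $\varepsilon$ and the leakage $\delta$ are the averages over $m$ of
$$\varepsilon_m=1-\operatorname{Tr}\xi_m,\qquad\delta_m=\tfrac12\|\rho_m^C-\sigma\|_1.$$

Since $0\le\xi_m\le\rho_m^C$, we have $\|\rho^C_m-\xi_m\|_1=\varepsilon_m$.

The rank condition says exactly that the codeword is a pure state selected by a uniform dummy message in $[K]$. Indeed, a state with spectral decomposition $\sum_{c=1}^K\nu_c|e_c\rangle\langle e_c|$ is the uniform mixture of the $K$ unit vectors $\sum_c\sqrt{\nu_c}\,e^{2\pi\mathrm i cr/K}|e_c\rangle$, $r\in[K]$.

A sequence of codes for $\mathcal N^{\otimes n}$, $n=1,2,\dots$, has rates $(R_1,R_s,R_d)$ if $\frac1n(\log N_1,\log N_s,\log K)$ converges to that triple. The capacity region $\mathcal R(\mathcal N)$ consists of the rates of sequences with $\varepsilon+\delta\to0$. The confidential capacity is the supremum of $R_s$ over this region.

**Definition 2.** Let $\lambda\ge0$. A nonempty closed convex set $\mathcal K\subseteq[0,\infty)^3$ is *$\lambda$-admissible* if every $(R_1,R_s,R_d)\in\mathcal K$ has $R_1+R_s\le\lambda$ and the following points also belong to $\mathcal K$:

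- (A1) $(R_1,R_s,R_d+t)$ for $t\ge0$;
- (A2) $(R_1+R_s,0,0)$;
- (A3) $(0,R_s,R_d)$;
- (A4) $(R_1+t,R_s-t,R_d-t)$ for $0\le t\le\min\{R_s,R_d\}$;
- (A5) $(R_1,R_s,\lambda-R_1-R_s)$.

Admissible sets are monotone in the following sense. If $(a_1,a_s,a_d)\in\mathcal K$, then $\mathcal K$ contains every nonnegative triple with
$$R_1+R_s\le a_1+a_s,\qquad R_s\le a_s,\qquad R_d\ge a_d.\tag{6}$$
To see this, mix with the point (A2) to lower $a_s$, then mix with the point (A3) to lower the first coordinate, and apply (A1).

**Theorem 1 (Achievability).** For every channel $\mathcal N$ of input dimension $d$, the region $\mathcal R(\mathcal N)$ is $(\log d)$-admissible.

In particular, a confidential rate $R_s$ never requires more than $\log d-R_s$ random bits per use. We next define the channels that meet this bound.

**Definition 3.** A *shielded channel* is specified by a finite set $\mathcal P$ of labels and positive integers $k_p,D_p$ for $p\in\mathcal P$. Its input space is $\bigoplus_p\mathbb C^{k_p}\otimes\mathbb C^{D_p}$. Let $\mathcal U$ be the set of all lists $u=(U^u_{p,j})_{p\in\mathcal P,\,j\in[k_p]}$ in which $U^u_{p,j}$ is a Weyl operator on $\mathbb C^{D_p}$. The channel is the isometry
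$$|p,j\rangle|\phi\rangle\longmapsto\frac1{\sqrt{|\mathcal U|}}\sum_{u\in\mathcal U}|u,p,j\rangle^B\otimes\big(|u,p\rangle\,U^u_{p,j}|\phi\rangle\big)^C.$$
With a single label we denote it by $\mathcal W_{k,D}$.

Thus Bob receives the key $j$, and Charlie receives the shield $\phi$ rotated by a unitary that depends on $j$. Both learn the label and the random list $u$, which Alice does not know. No further environment is present.

**Theorem 2 (Converse).** For all positive integers $k,D,n$ and all $s\in(0,1]$, every $(N_1,N_s,K)$ code for $\mathcal W_{k,D}^{\otimes n}$ satisfies
$$1-\varepsilon-\delta\le3\big(n\log(kD)+8\big)\left[\frac{K^s}{N_s}\Big(1+\frac{k^{1/s}-1}{D}\Big)^{ns}\right]^{1/4}.\tag{7}$$

**Theorem 3 (Randomness cost).** Let $k,D\ge2$. The message rates achievable over $\mathcal W_{k,D}$ are those with $R_1+R_s\le\log k$. The least dummy rate $R_d^*$ that achieves them satisfies
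$$\sup_{z\ge k}\left[R_s\frac{\log z}{\log k}-\log\Big(1+\frac{z-1}D\Big)\right]\le R_d^*\le R_s\frac{\log D}{\log k}.\tag{8}$$
Moreover:

1. At the confidential capacity $R_s=\log k$, we have $R_d^*=\log D=\log d-\log k$.
2. If $k\le D$, the two sides of (8) differ by at most one bit.
3. Every code sequence whose dummy rate is below the left side of (8) has $1-\varepsilon-\delta\le2^{-\Omega(n)}$.

For example, the channel $\mathcal W_{2,D}$ has confidential capacity one, and
$$R_s\log D-1\le R_d^*\le R_s\log D,$$
whatever the private rate.

To compare with (1), take $U$ constant, $V=j$ uniform, and $X=(j,e)$ with a uniform shield basis vector $|e\rangle$. The signal states are pure, and $I(V;B)=\log k$, $I(V;C)=0$, $I(X;C|V)=\log D$. By part 1, entangled codewords cannot improve this point of the region of [7].

**Theorem 4 (Completeness of the rules).** Let $\mathcal K$ be $\lambda$-admissible and put $\gamma=3\log(\lambda+2)$. There is a shielded channel $\mathcal W$ with $\lambda\le\log d\le\lambda+1+\gamma$ that has the following properties.

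1. If $(R_1,R_s,R_d)\in\mathcal K$, a single use of $\mathcal W$ admits a $(2^{\lfloor R_1\rfloor},2^{\lfloor R_s\rfloor},2^{\lceil R_d\rceil})$ code with $\varepsilon=\delta=0$.
2. If a code sequence for $\mathcal W$ has rates $(R_1,R_s,R_d)$ and $\limsup(\varepsilon+\delta)<1$, then $\big((R_1-\gamma)^+,R_s,R_d+1\big)\in\mathcal K$.

**Remark 1.** The converse bounds also hold with the common message of [7], on which $\sigma$ may depend. Fixing the value of that message with the smallest $\varepsilon+\delta$ gives a code as in Definition 1.

## IV. Achievability

Rules (A3)–(A5) come from three one-shot conversions of an arbitrary code. The first uses Devetak's idea of superposing codewords [6]. The second is a soft-covering argument in the spirit of [17], and its classical counterpart is implicit in the region of [4].

**Lemma 2.** Suppose $\mathcal N$ has an $(N_1,N_s,K)$ code with error $\varepsilon$ and leakage $\delta$, and let $K'$ be a positive integer. Then $N_1N_s(1-\varepsilon)\le d$, and $\mathcal N$ has the following codes, with error $\varepsilon'$ and leakage $\delta'$:

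(a) a $(1,N_s,K)$ code with $\varepsilon'+\delta'\le\delta+8\sqrt\varepsilon$;

(b) for each divisor $L$ of $N_s$, an $(N_1L,N_s/L,K')$ code with $\varepsilon'+\delta'\le\varepsilon+\sqrt{2\delta}+\frac12\sqrt{K/(LK')}$;

(c) an $(N_1,N_s,K')$ code with $\varepsilon'+\delta'\le\varepsilon+\delta+6\sqrt\varepsilon+4d/(N_1N_sK')$.

*Proof.* Bob's measurement and the state $\sigma$ are kept throughout. In (a) and (b) the new code is random, and it suffices to bound the expectation of $\varepsilon'+\delta'$.

**(a) Superposing the private messages.** Purify each $\rho_{lm}$ on $\mathbb C^K\otimes A$. Apply an isometric extension of $\mathcal N$, followed by the isometry $\sum_{l',m'}\sqrt{\Lambda_{l'm'}}\otimes|l',m'\rangle$. Call the resulting vector $\Phi_{lm}$, and let $\Phi^\circ_{lm}$ be its component with outcome $(l,m)$.

Fix $m$, take independent uniform signs $\zeta_l$, and put
$$X=N_1^{-1/2}\sum_l\zeta_l\Phi_{lm},\qquad Y=N_1^{-1/2}\sum_l\zeta_l\Phi^\circ_{lm}.$$
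The terms of $Y$ have different outcomes. Hence $Y$ has marginal $\xi_m$ on $C$, and $\|Y\|^2=1-\varepsilon_m$. Also $\mathbb E\|X\|^2=1$ and $\mathbb E\|X-Y\|^2=\varepsilon_m$. By (2), the quantity $\eta=\|XX^\dagger-YY^\dagger\|_1$ has mean at most $2\sqrt{\varepsilon_m}$.

The vector $X$ is the image of a vector in $\mathbb C^K\otimes A$. Normalize that vector, choosing any unit vector if it vanishes, and use its marginal on $A$ as the new codeword. Its image $\hat X$ satisfies
$$\|\hat X\hat X^\dagger-XX^\dagger\|_1=\big|1-\|X\|^2\big|\le\varepsilon_m+\eta.$$
Therefore $\mathbb E\|\hat X\hat X^\dagger-YY^\dagger\|_1\le5\sqrt{\varepsilon_m}$. Since $Y$ gives no weight to a wrong value of $m$, we get $\mathbb E\varepsilon'\le5\sqrt\varepsilon$. Since its marginal is $\xi_m$, we get $\mathbb E\delta'\le\delta+3\sqrt\varepsilon$.

**(b) Sampling the dummy message.** Write $\rho_{lm}$ as the uniform mixture of pure states $\psi_{lmr}$, $r\in[K]$, and let $\omega_{lmr}$ be Charlie's output for $\psi_{lmr}$. Define
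$$Y_{lmr}=(\rho_m^C)^{-1/2}\omega_{lmr}(\rho_m^C)^{-1/2}+\Pi_m^\perp,$$
where the inverse is taken on the support and $\Pi_m^\perp$ projects onto the kernel of $\rho_m^C$. Then $0\le Y_{lmr}\le N_1K\mathbb 1$, the average of $Y_{lmr}$ over $(l,r)$ is $\mathbb 1$, and $\omega_{lmr}=\sqrt{\rho_m^C}\,Y_{lmr}\sqrt{\rho_m^C}$. By (2), Cauchy–Schwarz and (4),
$$\frac1{N_1K}\sum_{l,r}\big\|\omega_{lmr}-\sqrt\sigma\,Y_{lmr}\sqrt\sigma\big\|_1\le2\Big\|\sqrt{\rho_m^C}-\sqrt\sigma\Big\|_2\le2\sqrt{2\delta_m}.\tag{9}$$

Split $m=(g,m')$ with $g\in[L]$. Declare $(l,g)$ private and $m'$ confidential. For each $(l,m)$, draw $K'$ independent uniform values of $r$, and take the uniform mixture of the corresponding $\psi_{lmr}$ as the new codeword. Then $\mathbb E\varepsilon'=\varepsilon$.

For fixed $m'$, let $\bar Y$ be the average of the $N_1LK'$ sampled operators $Y_{lmr}$. We have $\mathbb E\bar Y=\mathbb 1$. Independence and $Y_{lmr}^2\le N_1K\,Y_{lmr}$ give
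$$\mathbb E\|\sqrt\sigma\,\bar Y\sqrt\sigma-\sigma\|_1^2\le\mathbb E\operatorname{Tr}\sigma(\bar Y-\mathbb 1)^2\le\frac{N_1K}{N_1LK'}.$$
Together with (9), this yields $\mathbb E\delta'\le\sqrt{2\delta}+\frac12\sqrt{K/(LK')}$.

**(c) Truncating the codewords.** Write $x=(l,m)$ and $N=N_1N_s$. Pull Bob's POVM back through the channel to a POVM $\{M_x\}$ on $A$, and let $\varepsilon_x=1-\operatorname{Tr}\rho_xM_x$. Then $N(1-\varepsilon)\le\sum_x\operatorname{Tr}M_x=d$.

Let $\Pi_x$ project onto the eigenspaces of $M_x$ with eigenvalue at least $1/2$. Its rank is at most $2\operatorname{Tr}M_x$, and $\operatorname{Tr}\rho_x(\mathbb 1-\Pi_x)\le2\varepsilon_x$. The fraction of indices with $\operatorname{rank}\Pi_x>K'$ is thus at most $2d/(NK')$. Give these indices arbitrary pure codewords.

For the other indices use $\Pi_x\rho_x\Pi_x$, and put the missing weight on a pure state in the range of $\Pi_x$ (any pure state if $\Pi_x=0$). By (2), this moves $\rho_x$ by at most $\sqrt{2\varepsilon_x}+\varepsilon_x\le3\sqrt{\varepsilon_x}$ in the trace distance $\frac12\|\cdot\|_1$. Hence each of $\varepsilon$ and $\delta$ grows by at most $3\sqrt\varepsilon+2d/(NK')$. ∎

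*Proof of Theorem 1.* The region contains the origin. It is convex by time sharing and closed by a diagonal argument. Rule (A1) is immediate. For (A2), declare both messages private and replace each codeword by its eigenvector with the smallest decoding error.

For the other rules, apply Lemma 2 to a sequence of codes for $\mathcal N^{\otimes n}$. Its first assertion gives $R_1+R_s\le\log d$. Part (a) gives (A3). Part (c), with $K'=\lceil nd^n/(N_1N_s)\rceil$, gives (A5).

For (A4), put $L=\min\{N_s,\lceil2^{nt}\rceil\}$ and keep $L\lfloor N_s/L\rfloor\ge N_s/2$ of the confidential messages. This at most doubles $\varepsilon$ and $\delta$. Now use part (b) with $K'=\lceil nK/L\rceil$. ∎

## V. Converse

We bound the average fidelity between $\sigma$ and $\xi_m$, which measures reliability and secrecy together. The main step treats one fixed string of labels. It uses the notation of Lemma 1, with
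$$W=\sum_j|j\rangle\langle j|\otimes U_j,\qquad\Delta=\prod_ik_iD_i.$$

**Lemma 3.** Let $\rho_x\ge0$, for $x=(l,m)\in[N_1]\times[N_s]$, be fixed operators on $J\otimes E$ of rank at most $K$ and average trace $w$. Let $\{\Lambda_x\}$ be a POVM on $J$ and let $\sigma\ge0$ act on $E$. Both may be random and may depend arbitrarily on the Weyl operators. Put $q=\mathbb E\operatorname{Tr}\sigma$ and
$$\xi_m=\frac1{N_1}\sum_l\operatorname{Tr}_J\big[(\Lambda_{lm}\otimes\mathbb 1)W\rho_{lm}W^\dagger\big].$$
Then, for every $s\in(0,1]$,
$$\mathbb E\frac1{N_s}\sum_mF(\sigma,\xi_m)\le3(\log\Delta+8)\sqrt{qw}\,\Big(\frac{Z_s}{N_s}\Big)^{1/4}.$$

*Proof.* By homogeneity we may assume $q=w=1$. Put $N=N_1N_s$.

**Spectral slicing.** Factor $\rho_x=a_xa_x^\dagger$, where $a_x=\sum_j|j\rangle\otimes a_{xj}$ and $a_{xj}:\mathbb C^K\to E$. Then
$$\mu(x,j)=\|a_{xj}\|_2^2/N$$
is a probability distribution, with marginal $\mu(j)$ and conditional $\mu(x|j)$. We omit pairs of probability zero.

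The operator $\mu(j)\,a_{xj}a_{xj}^\dagger/\|a_{xj}\|_2^2$ has its spectrum in $[0,1]$. For $b=0,1,\dots$, let $\Pi^b_{xj}$ be its spectral projector for the interval $(2^{-b-1},2^{-b}]$. Define
$$a^b_{xj}=\Pi^b_{xj}a_{xj},\qquad H_j^b=\sum_x\mu(x|j)\Pi^b_{xj},\qquad w_b=\frac1N\sum_{x,j}\|a^b_{xj}\|_2^2.$$
None of these depends on the Weyl operators. We have $\sum_ba^b_{xj}=a_{xj}$ and $\sum_bw_b=1$. Each $\Pi^b_{xj}$ has rank at most $K$, so $0\le H^b_j\le\mathbb 1$ and $\operatorname{Tr}H_j^b\le K$. By construction,
$$2^{-b-1}H_j^b\le\frac1N\sum_xa^b_{xj}a^{b\dagger}_{xj}\le2^{-b}H_j^b.\tag{10}$$
Set $G_b=\sum_jU_jH_j^bU_j^\dagger$. Taking traces in (10) and applying Lemma 1, we obtain
$$w_b\le2^{-b}\Delta,\qquad2^{-b}\,\mathbb E\operatorname{Tr}G_b^2\le2Z_sw_b.\tag{11}$$

**Factorizing Charlie's operators.** Let $v_{xj}=\sqrt{\Lambda_x}|j\rangle$. Since $\{\Lambda_x\}$ is a POVM,
$$\sum_x\|v_{xj}\|^2\le1\quad\text{for every }j.\tag{12}$$
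Let $T^b_m$ be the block row, indexed by $l\in[N_1]$, whose $l$-th block is
$$N_1^{-1/2}\sum_jv_{xj}^{\mathsf T}\otimes U_ja^b_{xj},\qquad x=(l,m).$$
Here $v^{\mathsf T}_{xj}$ is a row vector, so each block maps $J\otimes\mathbb C^K$ to $E$.

Because $v_{xj}^{\mathsf T}\overline{v_{xj'}}=\langle j'|\Lambda_x|j\rangle$, the operator $T_m=\sum_bT_m^b$ satisfies $T_mT_m^\dagger=\xi_m$. Hence, by (3),
$$F(\sigma,\xi_m)\le\sum_b\|\sqrt\sigma\,T_m^b\|_1.\tag{13}$$
Likewise, $T_m^bT_m^{b\dagger}$ is given by the formula for $\xi_m$ with $a^b_{xj}$ in place of $a_{xj}$. Replacing $\Lambda_x$ by $\mathbb 1$ there can only increase it. So (10) gives
$$\frac1{N_s}\sum_mT_m^bT_m^{b\dagger}\le\frac1N\sum_{x,j}U_ja^b_{xj}a^{b\dagger}_{xj}U_j^\dagger\le2^{-b}G_b.\tag{14}$$

Fix $b$ with $w_b>0$ and a number $\theta>0$. Let $\Gamma$ be the spectral projector of $G_b$ for $[0,\theta]$. We split $T_m^b=\Gamma T_m^b+(\mathbb 1-\Gamma)T_m^b$.

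**The part where $G_b$ is small.** We use the triangle inequality over $l$ and $j$, followed by
$$\|\sqrt\sigma\,\Gamma U_ja^b_{xj}\|_1\le\|\sqrt\sigma\,\Gamma U_j\Pi^b_{xj}\|_2\,\|a_{xj}\|_2.$$
Since $\|a_{xj}\|_2^2=N\mu(j)\mu(x|j)$, this gives
$$\begin{aligned}
\frac1{N_s}\sum_m\|\sqrt\sigma\,\Gamma T_m^b\|_1
&\le\frac1{\sqrt{N_s}}\sum_{x,j}\sqrt{\mu(j)}\,\|v_{xj}\|\cdot\sqrt{\mu(x|j)}\,\|\sqrt\sigma\,\Gamma U_j\Pi^b_{xj}\|_2\\
&\le\frac1{\sqrt{N_s}}\big(\operatorname{Tr}\sigma\Gamma G_b\Gamma\big)^{1/2}\le\Big(\frac{\theta\operatorname{Tr}\sigma}{N_s}\Big)^{1/2}.
\end{aligned}$$
The second step is Cauchy–Schwarz together with (12). The expectation is at most $\sqrt{\theta/N_s}$.

**The part where $G_b$ is large.** By Cauchy–Schwarz, (14) and $(\mathbb 1-\Gamma)G_b\le G_b^2/\theta$,
$$\frac1{N_s}\sum_m\|\sqrt\sigma(\mathbb 1-\Gamma)T_m^b\|_1\le\sqrt{\operatorname{Tr}\sigma}\,\big(2^{-b}\operatorname{Tr}G_b^2/\theta\big)^{1/2}.$$
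By Cauchy–Schwarz again and (11), the expectation is at most $\sqrt{2Z_sw_b/\theta}$.

**Summing the slices.** With $\theta=\sqrt{2Z_sw_bN_s}$, slice $b$ contributes at most $2(2Z_sw_b/N_s)^{1/4}$ to the expected average of (13). Since $w_b\le\min\{1,2^{-b}\Delta\}$,
$$\sum_bw_b^{1/4}\le\lceil\log\Delta\rceil+\frac1{1-2^{-1/4}}\le\log\Delta+8.$$
Finally, $2^{5/4}<3$. ∎

Now consider $n$ uses of any shielded channel. For a label string $\mathbf p\in\mathcal P^n$, put $k(\mathbf p)=\prod_ik_{p_i}$. Let $Z(\mathbf p)$ be the infimum of (5) over $s\in(0,1]$, with $k_i=k_{p_i}$ and $D_i=D_{p_i}$.

**Lemma 4.** For every $(N_1,N_s,K)$ code and every set $\mathcal G\subseteq\mathcal P^n$,
$$1-\varepsilon-\delta\le\Big(\frac{\sum_{\mathbf p\in\mathcal G}k(\mathbf p)}{N_1N_s}\Big)^{1/2}+3(n\log d+8)\max_{\mathbf p\notin\mathcal G}\Big(\frac{Z(\mathbf p)}{N_s}\Big)^{1/4},$$
where an empty maximum is zero.

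*Proof.* We have $\|\sigma-\xi_m\|_1\le2\delta_m+\varepsilon_m$, so (4) gives $F(\sigma,\xi_m)\ge1-\varepsilon_m-\delta_m$.

Both receivers' marginals are block diagonal in $(\mathbf u,\mathbf p)\in\mathcal U^n\times\mathcal P^n$. We may therefore pinch Bob's POVM and $\sigma$ to these blocks without increasing $\varepsilon$ or $\delta$. Then
$$\sigma=\bigoplus_{\mathbf u,\mathbf p}|\mathcal U|^{-n}\sigma^{\mathbf u,\mathbf p},\qquad\xi_m=\bigoplus_{\mathbf u,\mathbf p}|\mathcal U|^{-n}\xi_m^{\mathbf u,\mathbf p}.$$
Consequently $1-\varepsilon-\delta\le\sum_{\mathbf p}F_{\mathbf p}$, where
$$F_{\mathbf p}=\mathbb E_{\mathbf u}\frac1{N_s}\sum_mF(\sigma^{\mathbf u,\mathbf p},\xi_m^{\mathbf u,\mathbf p}).$$

The operator $\xi_m^{\mathbf u,\mathbf p}$ has the form required in Lemma 3. The role of $\rho_x$ is played by the $\mathbf p$-th diagonal block of the codeword, which has rank at most $K$. The corresponding weights satisfy $\sum_{\mathbf p}q_{\mathbf p}=\sum_{\mathbf p}w_{\mathbf p}=1$.

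For $\mathbf p\notin\mathcal G$, apply Lemma 3 with $\Delta\le d^n$, and use $\sum_{\mathbf p}\sqrt{q_{\mathbf p}w_{\mathbf p}}\le1$. This gives the second term.

For $\mathbf p\in\mathcal G$, note that
$$\frac1{N_s}\sum_m\operatorname{Tr}\xi_m^{\mathbf u,\mathbf p}\le\frac1{N_1N_s}\sum_x\operatorname{Tr}\Lambda_x^{\mathbf u,\mathbf p}=\frac{k(\mathbf p)}{N_1N_s}.$$
By (3), $F_{\mathbf p}\le\sqrt{q_{\mathbf p}k(\mathbf p)/(N_1N_s)}$. Cauchy–Schwarz over $\mathcal G$ gives the first term. ∎

Theorem 2 is the case of a single label and $\mathcal G=\emptyset$.

## VI. Asymptotic Analysis

*Proof of Theorem 3.* The codewords $|j\rangle\langle j|\otimes\mathbb 1/D$ achieve $(0,\log k,\log D)$ with no error and no leakage. Time sharing with $(\log k,0,0)$ and the origin gives every pair with $R_1+R_s\le\log k$, at the dummy rate on the right of (8). Lemma 4 with $\mathcal G=\mathcal P^n$ excludes larger sum rates.

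For $z\ge k$, put $s=\log k/\log z$, so that $k^{1/s}=z$. The right side of (7) decays exponentially whenever
$$R_s>s\Big[R_d+\log\Big(1+\frac{z-1}D\Big)\Big].$$
This proves the lower bound in (8), and part 3.

At $R_s=\log k$, the bracket in (8) equals $\log\frac{zD}{D+z-1}$, which tends to $\log D$ as $z\to\infty$. This is part 1. For part 2, take $z=D$ and use $\log(2-1/D)<1$. ∎

**Remark 2.** When $\varepsilon+\delta\to0$, the lower bound in (8) also holds if randomness is measured by the average von Neumann entropy $\bar S$ of the codewords. Split each codeword according to whether its eigenvalues are at least $1/K$. The first part has rank at most $K$, and the second has average trace at most $\bar S/\log K$. Since $F(\sigma,\xi'+\xi'')\le F(\sigma,\xi')+F(\sigma,\xi'')$, Lemma 3 and (3) give (7) with the extra term $\sqrt{\bar S/\log K}$. If $\liminf\bar S/n$ were below the bound, choosing $\frac1n\log K$ strictly between the two would contradict $\varepsilon+\delta\to0$.

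*Proof of Theorem 4.*

**The channel.** Let $\mathcal T$ be the set of integer points $(\alpha,\beta,\kappa)\in\mathcal K$ with $\alpha+\beta+\kappa\le\lambda+1$. Then $|\mathcal T|\le2^\gamma$. For each such point introduce $2^\alpha$ labels with $k_p=2^\beta$ and $D_p=2^\kappa$. We call the point the *type* of these labels.

The input dimension is $d=\sum_{\mathcal T}2^{\alpha+\beta+\kappa}\le2^{\lambda+1+\gamma}$. By (6), $(0,0,\lfloor\lambda+1\rfloor)\in\mathcal T$, so $d\ge2^\lambda$.

**Direct part.** Given $(R_1,R_s,R_d)\in\mathcal K$, put $r=\min\{R_d,\lambda-R_1-R_s\}$. By (A5) and (6), $(\lfloor R_1\rfloor,\lfloor R_s\rfloor,\lceil r\rceil)\in\mathcal T$. Alice encodes the private message in a label of this type and the confidential message in the key, and she makes the shield maximally mixed. Bob reads both messages. Charlie's state does not depend on the key.

**Converse part.** Apply Lemma 4 with $\mathcal G=\{\mathbf p:Z(\mathbf p)\ge N_sn^{-5}\}$. Its second term tends to zero. Hence there is $c>0$ such that, for all large $n$,
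$$\sum_{\mathbf p\in\mathcal G}k(\mathbf p)\ge cN_1N_s.$$
Membership in $\mathcal G$ depends only on the string of types $(\alpha_i,\beta_i,\kappa_i)_{i\in[n]}$. There are at most $2^{n\gamma}$ type strings, and each one occurring in $\mathcal G$ contributes $2^{\sum_i(\alpha_i+\beta_i)}$ to the sum. So one of them satisfies
$$\sum_i(\alpha_i+\beta_i)\ge\log(cN_1N_s)-n\gamma.\tag{15}$$

Fix this string and put $h=\log K+n$. From $1+y\le2\max\{1,y\}$ we get
$$\log Z_s\le sh+\sum_i(\beta_i-s\kappa_i)^+.$$
The definition of $\mathcal G$, continuity at $s=0$, and the minimax theorem for a bi-affine function now give
$$\begin{aligned}
\log N_s-5\log n&\le\min_{s\in[0,1]}\ \max_{y\in[0,1]^n}\Big[sh+\sum_iy_i(\beta_i-s\kappa_i)\Big]\\
&=\max_{y\in[0,1]^n}\Big[\sum_iy_i\beta_i-\Big(\sum_iy_i\kappa_i-h\Big)^+\Big].
\end{aligned}\tag{16}$$

Let $y$ attain the last maximum. By (A2) and convexity, $\mathcal K$ contains
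$$(\bar\alpha,\bar\beta,\bar\kappa)=\frac1n\sum_i\Big[y_i(\alpha_i,\beta_i,\kappa_i)+(1-y_i)(\alpha_i+\beta_i,0,0)\Big].$$
Put $t=(\bar\kappa-h/n)^+$. The maximum in (16) equals $n(\bar\beta-t)$, and it is nonnegative because $y=0$ is allowed. Hence $t\le\min\{\bar\beta,\bar\kappa\}$. By (A4), the point $(a_1,a_s,a_d)=(\bar\alpha+t,\bar\beta-t,\bar\kappa-t)$ lies in $\mathcal K$. By (15) and (16), it satisfies
$$a_1+a_s\ge R_1+R_s-\gamma-o(1),\qquad a_s\ge R_s-o(1),\qquad a_d\le R_d+1+o(1).$$
These points are bounded and $\mathcal K$ is closed. Pass to a convergent subsequence and apply (6). ∎

The classification is simplest for the secrecy–randomness curve
$$P_{\mathcal N}(r)=\max\{R_s:(0,R_s,r)\in\mathcal R(\mathcal N)\}.$$
Call $f:[0,\infty)\to[0,\lambda]$ a *$\lambda$-curve* if it is concave, nondecreasing and 1-Lipschitz, and if its supremum $P$ is attained at $r=\lambda-P$.

**Corollary 1.** For every channel of input dimension $d$, the function $P_{\mathcal N}$ is a $(\log d)$-curve. Conversely, for every $\lambda$-curve $f$ there is a shielded channel $\mathcal W$ with $\log d\le\lambda+1+3\log(\lambda+2)$ and
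$$f(r)-2\le P_{\mathcal W}(r)\le f(r)+1\qquad\text{for all }r\ge0.$$

*Proof.* We use Theorem 1. Concavity follows from convexity of the region, and monotonicity from (A1). Rules (A4) and (A3) give $P_{\mathcal N}(r-t)\ge P_{\mathcal N}(r)-t$. Rule (A5) and closedness give the last property.

Given $f$, let $\mathcal K$ consist of the nonnegative triples with $R_1+R_s\le P$ and $R_s\le f(R_d)$. It is closed and convex, and (A1)–(A3) are clear. Rule (A4) is the Lipschitz condition. Rule (A5) holds because $\lambda-R_1-R_s\ge\lambda-P$. Theorem 4 now yields
$$\lfloor f(\lfloor r\rfloor)\rfloor\le P_{\mathcal W}(r)\le f(r+1),$$
and the Lipschitz condition finishes the proof. ∎

**Corollary 2.** The closed sets that are Hausdorff limits of $\mathcal R(\mathcal N)/\log d$, along sequences of channels with $d\to\infty$, are exactly the 1-admissible sets.

*Proof.* The normalized regions are 1-admissible by Theorem 1, and the conditions of Definition 2 pass to limits. Conversely, if $\mathcal K$ is 1-admissible, apply Theorem 4 to $\lambda\mathcal K$ and let $\lambda\to\infty$. ∎

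**Remark 3.** Let $\mathcal N$ be an isometry from $A$ to $BC$, with confidential capacity $P$ and quantum capacity $Q$ to Bob. For a code with $N_1=K=1$ and message $M$, the difference $I(M;B^n)-I(M;C^n)$ equals the coherent information of the average input. This is at most $nQ$ [6], so Fano's inequality and continuity of entropy give $P_{\mathcal N}(0)\le Q$.

The Lipschitz property and (A3) then give $R_d\ge R_s-Q$. At $R_s=P$ and $R_d=\log d-P$ this becomes $P\le\frac12(\log d+Q)$, the inequality of [11]. The channels of [11] are extremal in that their curve rises with slope almost one. Corollary 1 shows that every smaller slope also occurs, up to a bounded additive error.

## VII. Conclusion

One confidential bit can require all but one qubit of the channel input to be filled with fresh randomness, even for encoders that use superposition and entanglement across uses. On the channels $\mathcal W_{k,D}$, the randomness rate of [7] at capacity is therefore optimal, with an exponential strong converse. Without a common message, convexity and the rules of Definition 2 account for all constraints on the trade-off, up to the additive terms of Theorem 4.

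Two questions remain open. We have not classified the four-dimensional regions that include a common rate. We have also not determined the exact cost on $\mathcal W_{k,D}$ below capacity, where for $k\le D$ our bounds differ by at most one bit.

## Appendix: Proof of Lemma 1

Let $\tau_i$ be the map on operators on $E$ that traces out the $i$-th factor and replaces it by $\mathbb 1/D_i$. The $\tau_i$ are commuting orthogonal projections for the Hilbert–Schmidt inner product. For $\mathcal I\subseteq[n]$ put $\tau_{\mathcal I}=\prod_{i\in\mathcal I}\tau_i$.

Suppose $j$ and $j'$ differ exactly on $\mathcal I$. Up to a phase, $U_j^\dagger U_{j'}$ is then a product of independent uniform Weyl operators on $\mathcal I$ and the identity elsewhere. Thus
$$\mathbb E\operatorname{Tr}\big[U_jH_jU_j^\dagger U_{j'}H_{j'}U_{j'}^\dagger\big]=\langle H_j,\tau_{\mathcal I}H_{j'}\rangle\le\tfrac12\langle H_j,\tau_{\mathcal I}H_j\rangle+\tfrac12\langle H_{j'},\tau_{\mathcal I}H_{j'}\rangle.$$
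For given $j$ and $\mathcal I$ there are $\prod_{i\in\mathcal I}(k_i-1)$ such strings $j'$. Summing gives
$$\mathbb E\operatorname{Tr}\Big(\sum_jU_jH_jU_j^\dagger\Big)^2\le\sum_j\Big\langle H_j,\prod_i\big(\mathrm{id}+(k_i-1)\tau_i\big)H_j\Big\rangle.\tag{17}$$

Define
$$\mathcal L=\prod_i\big(\mathrm{id}+(k_i^{1/s}-1)\tau_i\big).$$
This is a positive definite operator on Hilbert–Schmidt space. Since the $\tau_i$ are commuting projections, the product in (17) equals $\mathcal L^s$. For $H=H_j\neq0$, Jensen's inequality in the spectral decomposition of $\mathcal L$ gives
$$\langle H,\mathcal L^sH\rangle\le\langle H,H\rangle^{1-s}\langle H,\mathcal LH\rangle^s.\tag{18}$$

From $0\le H\le\mathbb 1$ we have $\langle H,H\rangle\le\operatorname{Tr}H$. Every partial trace of $H$ is positive semidefinite with trace at most $K$, so $\tau_{\mathcal I}H\le K\prod_{i\in\mathcal I}D_i^{-1}\,\mathbb 1$. Expanding $\mathcal L$, we find
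$$\langle H,\mathcal LH\rangle\le K\operatorname{Tr}H\sum_{\mathcal I\subseteq[n]}\prod_{i\in\mathcal I}\frac{k_i^{1/s}-1}{D_i}=Z_s^{1/s}\operatorname{Tr}H.$$
So the right side of (18) is at most $Z_s\operatorname{Tr}H$. Substituting in (17) completes the proof. ∎

## References

[1] A. D. Wyner, "The wire-tap channel," *Bell Syst. Tech. J.*, vol. 54, pp. 1355–1387, 1975.

[2] I. Csiszár and J. Körner, "Broadcast channels with confidential messages," *IEEE Trans. Inf. Theory*, vol. 24, pp. 339–348, 1978.

[3] M. R. Bloch and J. Kliewer, "On secure communication with constrained randomization," in *Proc. IEEE ISIT*, pp. 1172–1176, 2012.

[4] S. Watanabe and Y. Oohama, "The optimal use of rate-limited randomness in broadcast channels with confidential messages," *IEEE Trans. Inf. Theory*, vol. 61, pp. 983–995, 2015.

[5] N. Cai, A. Winter, and R. W. Yeung, "Quantum privacy and quantum wiretap channels," *Probl. Inf. Transm.*, vol. 40, pp. 318–336, 2004.

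[6] I. Devetak, "The private classical capacity and quantum capacity of a quantum channel," *IEEE Trans. Inf. Theory*, vol. 51, pp. 44–55, 2005.

[7] F. Salek, M.-H. Hsieh, and J. R. Fonollosa, "Publicness, privacy and confidentiality in the single-serving quantum broadcast channel," arXiv:1903.04463, 2019.

[8] P. Belzig, S. Ghosal, F. Salek, and G. Smith, "Quantum broadcast channels with mutually confidential messages," arXiv:2609.26750, 2026.

[9] T. A. Atif, S. S. Pradhan, and A. Winter, "Quantum soft-covering lemma with applications to rate-distortion coding, resolvability and identification via quantum channels," arXiv:2306.12416, 2023.

[10] K. Horodecki, M. Horodecki, P. Horodecki, and J. Oppenheim, "Secure key from bound entanglement," *Phys. Rev. Lett.*, vol. 94, 160502, 2005.

[11] D. Leung, K. Li, G. Smith, and J. A. Smolin, "Maximal privacy without coherence," *Phys. Rev. Lett.*, vol. 113, 030502, 2014; arXiv:1312.4989.

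[12] P. Wu and Y. Wang, "Quantum capacity amplification via privacy," arXiv:2510.04527, 2025.

[13] S. Beigi and M. Tomamichel, "Strong converses for quantum channel capacities from blowing-up lemmata," arXiv:2609.11771, 2026.

[14] H.-C. Cheng, C. Hirche, and M. Tomamichel, "The exact strong converse exponent for private communication over quantum channels," arXiv:2609.38144, 2026.

[15] G. Smith and J. A. Smolin, "Extensive nonadditivity of privacy," *Phys. Rev. Lett.*, vol. 103, 120503, 2009.

[16] R. T. Powers and E. Størmer, "Free states of the canonical anticommutation relations," *Commun. Math. Phys.*, vol. 16, pp. 1–33, 1970.

[17] R. Ahlswede and A. Winter, "Strong converse for identification via quantum channels," *IEEE Trans. Inf. Theory*, vol. 48, pp. 569–579, 2002.
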